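\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\MDL}{MDL}
\DeclareMathOperator{\CMI}{CMI}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\gen}{gen}

\title{Compressible Predictions Imply Compressible Models:\\
A Converse for Minimum Description Length in Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization can be certified by describing a trained model with few bits, by reconstructing it from few training examples, or by describing only its outputs on the training set and a ghost set. The third approach includes PAC-MDL, functional and evaluated conditional mutual information (CMI), and the Minimum Description Length (MDL) of labels or latent variables under swap-symmetric priors. It looks much more general than the other two, since outputs can have a short description even when the model memorizes all its data.

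We prove that, for a given input distribution, this extra generality amounts to a distortion of order $1/n$ per nat, where $n$ is the sample size. If the outputs of a learning algorithm have description length $k$, then, up to squared Hellinger distortion $O(k/n)$, its model can be replaced by one that retains $O(k)$ training examples and $O(k)$ nats about all the others. The constants are universal, there are no logarithmic factors, and no capacity assumption is made. Consequently, the lossy versions of output MDL, CMI, and compression by examples and bits agree up to constant factors. The order of the distortion is optimal, and the dependence on the input distribution cannot be removed. As an application, an encoder with latent MDL $k$ generalizes as if it had been pretrained on independent data, up to $O(\sqrt{k/n})$, whatever decoder is trained jointly with it.
\end{abstract}

\section{Introduction}\label{sec:intro}

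Many explanations of generalization take the form of Occam's razor: a learning algorithm does not overfit if something that it produces has a short description. The explanations differ in what is described. For representation learning, it is attractive to describe the latent variables and ignore the weights that produced them. This paper determines what such a description implies about the model.

\textbf{MDL and compressibility.} Sefidgaran, Zaidi and Krasnowski \cite{szk23} sort the literature into three lines. \textbf{i.} \emph{Hypothesis compression} describes the model. It includes mutual information bounds \cite{xr17} and their rate-distortion refinements \cite{sgrs22}. \textbf{ii.} \emph{Sample compression} rebuilds the model from a few training examples \cite{lw86}. \textbf{iii.} \emph{Output compression}, introduced by Blum and Langford \cite{bl03}, describes the predictions on $2n$ points to a receiver who sees these points but not which $n$ were used for training. The work \cite{szk23} expresses the third line through symmetric priors, relates it to functional CMI \cite{hrvg21,hd22}, and proposes the MDL of latent variables as a measure of the structure of an encoder.

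\textbf{The missing direction.} Either of the first two kinds of compression implies the third \cite{bl03,sz20,hdmr21}. The literal converse is false: a classifier can record its training set on a region that test points rarely visit. Even an approximate converse faces a basic obstacle. The receiver in the third line gets $2n$ data points for free, so its codebook may change completely from one sample to the next. It is not clear that these codebooks come from any one small family of models. Thus output MDL might capture a separate reason for generalization, unrelated to any simple model. We show that it does not.

\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item Our main result, Theorem~\ref{th:main}, converts output compression into model compression. Every algorithm has a compressed version that satisfies
\[
\text{retained examples}+\text{residual nats}+n\times\text{distortion}\ \le\ O\big(\text{MDL(Outputs)}\big).
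\]
The outputs can be labels, losses or latent variables. It follows that three lossy complexity measures are equivalent (Corollary~\ref{cor:equiv}).
\item The reconstruction map can be the learning algorithm itself. It suffices to insert a few training examples into one of a list of fresh datasets and train again (Theorem~\ref{th:retrain}). In the setting of Blum and Langford, the inserted examples are unlabeled.
\item The distortion, the retained examples and the knowledge of the input distribution are each necessary (Theorem~\ref{th:limits}).
\item Swap-symmetric priors on latent variables give generalization bounds for jointly trained encoders and decoders (Theorem~\ref{th:frozen}). The dependence between these two parts was identified in \cite[Section~3]{szk23} as an obstacle to using such priors.
\end{itemize}
Earlier work, and the ideas that we borrow from it, are discussed in Appendix~\ref{sec:related}.

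\textbf{Notation.} Logarithms are natural, $[n]=\{1,\ldots,n\}$, and $n\ge2$. All spaces are standard Borel. For densities $p$ and $q$, the squared Hellinger distance is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It is jointly convex, lies in $[0,2]$, and is at most $\KL(p\|q)$. The total variation distance is at most $H(p,q)$.

\textbf{Problem setup.} We write the data given to the algorithm as $S=(\Theta,\vc X)$. The \emph{examples} $\vc X=(X_1,\ldots,X_n)\sim\mu^{\otimes n}$ are the part that a prior may see. The variable $\Theta$ is independent of $\vc X$ and is hidden from the prior. A \emph{model} $w$ maps an example $x$ to a random output $U$ with density $p_w(u|x)$. Densities are jointly measurable and taken with respect to a fixed $\sigma$-finite measure $\lambda$. This covers classifiers, discrete encoders and Gaussian encoders. Mixtures of models are also regarded as models.

An \emph{algorithm} is a kernel $P_{W|S}$, which we denote by its output $W$. It is \emph{deterministic} if $W=\mathcal A(S)$. Any algorithm becomes deterministic when its coins are included in $\Theta$.

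Let $\vc X'\sim\mu^{\otimes n}$ be an independent ghost set, and let $\vc U,\vc U'$ be the outputs of $W$ on $\vc X,\vc X'$, drawn conditionally independently. Let $\vc J$ be independent and uniform on $\{1,2\}^n$. The $n\times2$ supersample $\fX$ has $X_i$ in position $(i,J_i)$ and $X_i'$ in the other position of row $i$. The array $\fU$ holds the outputs in the same order.

\begin{definition}[Output MDL]\label{def:mdl}
A prior $\vc Q(\vc u,\vc u'|\vc x,\vc x')$ is type-I symmetric \cite{aud04,szk23} if it is invariant under exchanging $(x_i,u_i)$ with $(x_i',u_i')$, for every $i$. Define
\[
\MDL(W)\coloneqq\inf_{\vc Q\ \text{type-I}}\E\,\KL\big(P_{\vc U,\vc U'|S,\vc X'}\big\|\vc Q\big)=I(\Theta,\vc J;\fU\,|\,\fX).
\]
\end{definition}
The equality holds because the best prior is $P_{\fU|\fX}$, which is type-I symmetric. The definition has three standard instances.
\begin{enumerate}[label=(\alph*),leftmargin=*]
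\item \emph{MDL of labels or latent variables.} Each $X_i$ is a labeled example and $\Theta$ holds the coins of the algorithm. Then $\MDL(W)$ is the least value of the divergence in \cite[Eq.~(3)]{szk23}, for predicted labels or for latent variables.
\item \emph{Functional and evaluated CMI} \cite{hrvg21,sz20}. Each $X_i$ is a labeled example, $\Theta$ is constant, and $U$ is a prediction or a loss.
\item \emph{PAC-MDL} \cite{bl03}. Each $X_i$ is unlabeled, and $\Theta$ holds the target concept, the label noise and the coins. Then $\MDL(W)$ is at most the expected length, in nats, of any prefix-free message from which the receiver recovers the predictions of $W$.
\end{enumerate}

\section{Model compression in terms of output complexity}\label{sec:main}

In this section, we define the cost of compressing a model and show that output MDL controls it. All proofs are deferred to Appendix~\ref{sec:proofs}.

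\subsection{Compressibility framework}

We let a model retain a set $C\subseteq[n]$ of examples, at unit price each. We then charge it for the information that the model and these examples carry about everything else.

\begin{definition}[Compression cost]
For a random set $C\subseteq[n]$ generated from $(S,W)$, the residual information is
\[
\Res(W,C)\coloneqq\E\,\KL\Big(P_{\Theta,\vc X_{C^c}|W,C,\vc X_C}\Big\|P_\Theta\otimes\mu^{\otimes C^c}\Big).
\]
Define $\Comp(W)\coloneqq\inf_C\{\E|C|+\Res(W,C)\}$ and $\CMI(W)\coloneqq I(\Theta,\vc J;W|\fX)$.
\end{definition}
The choice $C=\emptyset$ gives $I(S;W)$, the cost of hypothesis compression. No ghost set appears in $\Comp$. In instance (b), $\CMI$ is the usual quantity of \cite{sz20}. The following is the easy direction, proved for completeness in Appendix~\ref{pr:easy}.

\begin{lemma}\label{lem:easy}
For every algorithm, $\MDL(W)\le\CMI(W)\le\Comp(W)$.
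\end{lemma}

We compare two models on test data and on training data through
\[
d(w,\hat w)\coloneqq\E_{X\sim\mu}H^2\big(p_w(\cdot|X),p_{\hat w}(\cdot|X)\big),\qquad
d_{\vc x}(w,\hat w)\coloneqq\frac1n\sum_{i\in[n]}H^2\big(p_w(\cdot|x_i),p_{\hat w}(\cdot|x_i)\big).
\]
For deterministic classifiers, these are twice the rates of disagreement. Two algorithms with private coins are compared through their output laws given the training data:
\[
\bar d(W,\hat W)\coloneqq\E\,d\big(\E[p_W|S],\E[p_{\hat W}|S]\big)\le\E\,d(W,\hat W).
\]
Thus small distortion requires $\hat W$ to follow the dependence of $W$ on the training set. Matching its average risk is not enough.

\subsection{Lossy compression using type-I symmetric priors}

\begin{theorem}[Output compression implies model compression]\label{th:main}
For every algorithm $W$ and every $\epsilon>0$, there is an algorithm $\hat W$ with the following properties. It has finitely many possible outputs, each a mixture of models produced by $W$, and:
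\begin{itemize}[leftmargin=0.7cm]
\item[i.] $\displaystyle\Comp(\hat W)+n\,\bar d(W,\hat W)\le152\,\MDL(W)+\epsilon.$
\item[ii.] If $W$ is deterministic, then part i holds with $\E\,d(W,\hat W)$ in place of $\bar d(W,\hat W)$, and
\[
n\,\E\,d_{\vc X}(W,\hat W)\le800\,\MDL(W)+5\epsilon.
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{pr:main}. In part i, one may draw a single model from the mixture $\hat W$. This leaves $\bar d$ unchanged and does not increase $\Comp$, so the compressed model can be kept in the original class.

For $F\in\{\MDL,\CMI,\Comp\}$, define the lossy version
\[
F^\star(W)\coloneqq\inf_{\hat W}\big\{F(\hat W)+n\,\bar d(W,\hat W)\big\}.
\]
The weight $n$ matches the two terms. Both $k$ nats of information and a distortion of $k/n$ contribute $O(\sqrt{k/n})$ to a risk bound.

\begin{corollary}[Equivalence]\label{cor:equiv}
For every algorithm,
\[
\MDL^\star(W)\le\CMI^\star(W)\le\Comp^\star(W)\le304\,\MDL^\star(W).
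\]
\end{corollary}
Indeed, the first two inequalities follow from Lemma~\ref{lem:easy}. For the third, apply Theorem~\ref{th:main} to any competitor $\tilde W$ in $\MDL^\star(W)$ and use $\bar d(W,\hat W)\le2\bar d(W,\tilde W)+2\bar d(\tilde W,\hat W)$.

\textbf{Relation to CMI.} Functional CMI measures what the predictions on $2n$ points reveal about membership in the training set. CMI measures what the whole model reveals. The first can be bounded while the second is linear in $n$. Theorem~\ref{th:main} shows that a small change in the predictions always closes this gap, up to a constant factor.

\textbf{Structure of the encoder.} For latent variables, the theorem gives a precise sense in which type-I MDL measures simplicity. An encoder has small lossy MDL if and only if it is close to an encoder that retains few examples and little other information about the data.

\subsection{Reconstruction by retraining}

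The compressed model has a concrete form. Let $S^{(1)},S^{(2)},\ldots$ be a codebook of datasets shared by a sender and a receiver. The sender observes $S$ and transmits an index $N$ and the examples $\vc X_C$. The receiver forms $S^*$ from $S^{(N)}$ by overwriting the positions in $C$ with $\vc X_C$, and trains on $S^*$. Put
\[
\mathrm{cost}\coloneqq|C|+\log N+\frac n2\,d\big(\mathcal A(S),\mathcal A(S^*)\big).
\]

\begin{theorem}\label{th:retrain}
Let $W=\mathcal A(S)$ be deterministic.
\begin{itemize}[leftmargin=0.7cm]
\item[i.] If the codebook consists of independent copies of $S$, the sender has a randomized rule for which $S^*$ has the law of $S$ and $\E[\mathrm{cost}]\le152\,\MDL(W)+2$.
\item[ii.] Let $\theta$ range over a finite set. Suppose that one type-I symmetric prior satisfies $\E\,\KL(P_{\vc U,\vc U'|\theta,\vc X,\vc X'}\|\vc Q)\le k$ for every $\theta$. Then there are a random codebook, independent of $S$, and a rule such that $\E[\mathrm{cost}]\le152k+3$ for every $\theta$.
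\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{pr:retrain}. An index $N$ takes $O(1+\log N)$ bits. If $\mathcal A(\theta,\cdot)$ ignores the order of the examples, their positions need not be sent. In instance (c), with $\theta$ a target concept, part ii gives one scheme for all the targets. Its receiver needs neither the unlabeled training set nor the test set. It gets $O(k+1)$ unlabeled examples and $O(k+1)$ bits on average, and it returns a predictor defined on the whole input space.

\subsection{Limits of the conversion}

\begin{theorem}\label{th:limits}
Let $\Theta$ be constant.
\begin{itemize}[leftmargin=0.7cm]
\item[i.] \emph{(Distortion.)} For every $0<k\le n$, there are a distribution and a binary classification algorithm with $\MDL(W)\le k$, such that every $\hat W$ with $\bar d(W,\hat W)\le k/(16n)$ has $\CMI(\hat W)\ge(n/2-2)\log2$.
\item[ii.] \emph{(Retained examples.)} For every $r\in\mathbb N$, there are a distribution and a binary classification algorithm with $\MDL(W)\le\log2$, such that every $\hat W$ with $\bar d(W,\hat W)\le1/8$ has $I(S;\hat W)\ge(r/2-1)\log2$.
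\item[iii.] \emph{(Input distribution.)} For every $\epsilon>0$, there are a finite family of classification problems and one algorithm whose label MDL and expected risk are at most $\epsilon$ on each problem. Yet every single algorithm with expected risk at most $1/2$ on each problem has $\CMI\ge(n/2-2)\log2$ on at least one of them.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{pr:limits}. By part i, the cost of a model can jump from $O(k)$ to $\Omega(n)$ when the distortion in Theorem~\ref{th:main} is reduced by a constant factor. By part iii, Theorem~\ref{th:main} has no analogue in which $\hat W$ is chosen without knowledge of $\mu$.

\section{Generalization bounds for jointly trained encoders and decoders}\label{sec:latent}

We now take instance (a) with $U$ the latent variable. The algorithm learns an encoder $W_e$ and a decoder $W_d\in\mathcal W_d$ from the same data. The loss of $(w_e,w_d)$ at a labeled example $x$ is $\int\ell(x,u,w_d)\,p_{w_e}(u|x)\,d\lambda(u)$, where $\ell\in[0,1]$. Let $\gen(\vc x,(w_e,w_d))$ be the population risk minus the empirical risk on $\vc x$, and put
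\[
\Gamma(w_e,\vc x)\coloneqq\sup_{w_d\in\mathcal W_d}\gen\big(\vc x,(w_e,w_d)\big).
\]
We assume that these suprema are measurable. The quantity $\E\,\Gamma(W_e,\vc X')$ measures the worst overfitting of a decoder when the encoder is frozen and the decoder is fitted on fresh data.

\begin{theorem}\label{th:frozen}
For every decoder class and every joint training procedure,
\[
\E\gen\big(\vc X,(W_e,W_d)\big)\le\E\,\Gamma(W_e,\vc X')+70\sqrt{\frac{\MDL(W_e)}{n}}.
\]
\end{theorem}
The proof is in Appendix~\ref{pr:frozen}. The price of using the same data for both parts is therefore controlled by the type-I MDL of the latent variables, and does not depend on the decoder class. Any uniform bound for decoders on a fixed representation can be inserted in the first term, with coefficient one.

The decoder-free bounds of \cite{szk23,szk25} use type-III priors, which permute latent variables within a class while keeping the inputs fixed. A type-I prior keeps each latent variable attached to its input. For example, if a class of deterministic discrete encoders produces at most $\Pi$ output patterns on any $2n$ inputs, the uniform prior on these patterns gives $\MDL(W_e)\le\log\Pi$.

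\appendix
\begin{center}\Large\bf Appendices\end{center}
Appendix~\ref{sec:related} discusses related works. Appendix~\ref{sec:future} states the scope of the results and some open questions. Appendix~\ref{sec:proofs} contains the proofs.

\section{Related works}\label{sec:related}

\textbf{From models to outputs.} Steinke and Zakynthinou \cite{sz20} bound the CMI of sample compression schemes, and Haghifam et al.\ \cite{hdmr21} remove a logarithm for stable schemes. Lemma~\ref{lem:easy} is of this kind. The latter paper also shows that, for interpolating algorithms, sublinear evaluated CMI is equivalent to vanishing risk. That converse concerns the risk and does not produce a compressed model. The optimal evaluated CMI of VC learning is studied in \cite{hw26}. Bounds that combine retained examples with a divergence appear in \cite{lm07,neg19}.

\textbf{Lossy compression.} The works \cite{sgrs22,snz25} bound generalization by the mutual information or the CMI of a distorted model, with distortion measured through the generalization error. Theorem~\ref{th:main} shows that a good distorted model exists whenever output MDL is small, with distortion measured on the outputs themselves. We are not aware of an earlier converse of this kind.

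\textbf{Learnability implies compression.} The schemes of \cite{dmy16,cai26} start from a learnable class, are distribution-free, and fit the training labels. Ours starts from one algorithm and one input distribution, and reproduces the behavior of that algorithm on unseen inputs. Its hypothesis class need not be learnable.

\textbf{Borrowed ideas.} Lemma~\ref{lem:fourth} is a two-function variant of hypercontractivity for global functions \cite{kllm24,klm23}, and follows the tensorization strategy of \cite{klm23}. Choosing the number of probes by the chain rule is the device of correlation rounding \cite{rt12}. Resampling from a posterior is used in proofs of the spread lemma \cite{mnsz22}. The example for Theorem~\ref{th:limits}.iii is based on secret sharing \cite{sha79}.

\section{Conclusion and future directions}\label{sec:future}

For a given input distribution, output compression has the same power as sample compression and hypothesis compression used together, up to constants and an unavoidable distortion. The result is structural: the constants are not optimized, and the sender need not be computationally efficient.

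Our theorems concern priors that see the inputs of the model. We make no claim about the smaller, label-conditioned quantity of \cite[Theorem~1.i]{szk23} or about type-III priors. For algorithms with private coins, we reproduce the law of the output at one test point, given the training set. Whether the joint law at many test points can be reproduced at the same cost remains open. So does the extension of Proposition~\ref{prop:core} to distortions other than squared Hilbert distances.

\section{Proofs}\label{sec:proofs}

\subsection{General proof techniques}

The proof of Theorem~\ref{th:main} has two main steps. First, we use small MDL to build a Markov kernel on training sets. It is close in relative entropy to replacing a random half of the examples, and it barely moves the model. Second, we show that any such kernel yields a single quantizer for the models of all training sets (Proposition~\ref{prop:core}).

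One could try to forget the training set by iterating the kernel, but this takes about $\log n$ rounds and loses that factor. We instead pass to the convex dual of the quantization problem and take four parallel steps from one training set. A Gaussian weight measures how close the four resulting models are. Its positive definiteness allows a fourth-moment inequality to be used with no dependence on the dimension.

We use the Donsker--Varadhan inequality $\E_P\log F\le\KL(P\|Q)+\log\E_QF$, and the fact that equality holds when $dP/dQ$ is proportional to $F$.

\subsection{Proof of Lemma~\ref{lem:easy}}\label{pr:easy}

\begin{proof}
The first inequality is data processing. For the second, fix $C$ and let $P$ be the law of $(W,C,\Theta,\fX,\vc J)$. Let $Q$ be the law obtained when $(\Theta,\vc X_{C^c})$ is replaced by a fresh draw before the supersample is formed. Then $\KL(P\|Q)=\Res(W,C)$.

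Under $Q$, the conditional law of $(\Theta,\vc J_{C^c})$ given $(W,C,\fX,\vc J_C)$ is its prior law. By the chain rule, the expected divergence of the same conditional law under $P$ from the prior is at most $\Res(W,C)$. Any law of $\vc J_C$ is within divergence $|C|\log2$ of the uniform law. Hence
\[
\CMI(W)\le I(\Theta,\vc J;W,C,\fX)\le\E|C|\log2+\Res(W,C).\qedhere
\]
\end{proof}

\subsection{From a resampling kernel to a quantizer}\label{pr:core}

In this subsection, $\Omega=\Omega_0\times\cdots\times\Omega_n$ is finite and carries a product measure $\gamma$ of full support. Coordinate $0$ plays the role of $\Theta$. Let $E_i$ average over coordinate $i$, and set
\[
T\coloneqq E_0\prod_{i\in[n]}\frac{\mathrm{Id}+E_i}{2}.
\]
As a Markov kernel, $T$ redraws coordinate $0$ and redraws each other coordinate with probability $1/2$. For $A,B\subseteq[n]$, write
\[
h_B(s)\coloneqq\E_\gamma[h\,|\,s_B],\qquad
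u^{=A}\coloneqq E_0\prod_{i\in A}(\mathrm{Id}-E_i)\prod_{i\in[n]\setminus A}E_i\,u.
\]
The maps $u\mapsto u^{=A}$ are mutually orthogonal projections. Hence $\sum_A\E_\gamma\|u^{=A}\|^2\le\E_\gamma\|u\|^2$, also for vector-valued $u$.

\begin{lemma}\label{lem:fourth}
For $h\colon\Omega\to[0,\infty)$ and $u\colon\Omega\to\mathbb R$,
\[
\E_\gamma\big[(T\sqrt h)^2(Tu)^2\big]\le\sum_{B\subseteq A\subseteq[n]}\Big(\frac58\Big)^{|A\setminus B|}\Big(\frac18\Big)^{|B|}\E_\gamma\big[h_B\,(u^{=A})^2\big].
\]
\end{lemma}

\begin{proof}
First take functions $f=a+f_1$ and $v=b+v_1$ of one variable, with $\E f_1=\E v_1=0$. Then
\begin{align*}
\E\big[(a+\tfrac12f_1)^2(b+\tfrac12v_1)^2\big]
=a^2b^2+\E\big[&\tfrac14a^2v_1^2+\tfrac14b^2f_1^2+abf_1v_1\\
&+\tfrac14af_1v_1^2+\tfrac14bv_1f_1^2+\tfrac1{16}f_1^2v_1^2\big].
\end{align*}
Use $abf_1v_1\le\frac12a^2v_1^2+\frac12b^2f_1^2$ and $bv_1\le b^2+\frac14v_1^2$. This gives the upper bound
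\[
b^2\E f^2+\tfrac34a^2\E v_1^2+\tfrac18\E\big[(2af_1+f_1^2)v_1^2\big].
\]
Since $2af_1+f_1^2=f^2-a^2$ and $a^2\le\E f^2$, we obtain
\begin{equation}\label{eq:one}
\E\big[(a+\tfrac12f_1)^2(b+\tfrac12v_1)^2\big]\le b^2\,\E f^2+\tfrac58\,\E f^2\,\E v_1^2+\tfrac18\,\E[f^2v_1^2].
\end{equation}

Now use induction on $n$. The case $n=0$ is Jensen's inequality. For the inductive step, let $T'$ be the part of $T$ that acts on coordinates $0,\ldots,n-1$, and put $\tilde u=u-E_nu$. Apply \eqref{eq:one} in coordinate $n$ to $f=T'\sqrt h$ and $v=T'u$. Minkowski's inequality gives $E_n[(T'\sqrt h)^2]\le(T'\sqrt{E_nh})^2$. So the left side of the lemma is at most
\[
\E_\gamma\big[(T'\sqrt{E_nh})^2(T'E_nu)^2\big]
+\tfrac58\E_\gamma\big[(T'\sqrt{E_nh})^2(T'\tilde u)^2\big]
+\tfrac18\E_\gamma\big[(T'\sqrt h)^2(T'\tilde u)^2\big].
\]
Apply the induction hypothesis to each term with $s_n$ fixed. The three terms give the summands with $n\notin A$, with $n\in A\setminus B$, and with $n\in B$, respectively.
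\end{proof}

\begin{proposition}\label{prop:core}
Let $\nu$ be a distribution on $\Omega$ and $\kappa$ a Markov kernel that preserves $\nu$. Let $\psi$ map $\Omega$ into a Hilbert space, and put $\rho(s,t)=\|\psi(s)-\psi(t)\|^2$. Define
\[
c\coloneqq\E_{s\sim\nu}\KL\big(\kappa(\cdot|s)\|T(\cdot|s)\big),\qquad
\delta\coloneqq\E_{s\sim\nu,\,t\sim\kappa(\cdot|s)}\rho(s,t).
\]
For every $\tau>0$, one can generate from $Z\sim\nu$ a point $L\in\Omega$ and a set $C\subseteq[n]$ such that
\begin{equation}\label{eq:core}
\E|C|+\E\,\KL\big(P_{Z_{-C}|L,C,Z_C}\|\gamma_{-C}\big)+\tau\,\E\rho(Z,L)\le4c+6\tau\delta,
\end{equation}
where $-C$ denotes $\{0,\ldots,n\}\setminus C$.
\end{proposition}

\begin{proof}
\emph{Step 1: duality.} The left side of \eqref{eq:core} is a continuous function of the joint law of $(Z,L,C)$. It is convex by the log-sum inequality. Its minimum $\Phi(\nu)$, over joint laws with $Z\sim\nu$, is therefore attained, and $\Phi$ is convex and lower semicontinuous. Hence $\Phi(\nu)=\sup_g\{\E_\nu g-\Phi^*(g)\}$, over $g\colon\Omega\to\mathbb R$.

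Here $\Phi^*(g)$ is the maximum, over all joint laws, of $\E g(Z)$ minus the left side of \eqref{eq:core}. Put $G(s,t)=e^{-\tau\rho(s,t)}$. Optimizing first over the law of $Z_{-C}$ given $(L,C,Z_C)$ gives
\[
\Phi^*(g)=\max_{t,B,s}\Big\{\log\big(e^gG(\cdot,t)\big)_B(s)-|B|\Big\}.
\]
By adding a constant to $g$, we may assume that $\Phi^*(g)=0$. It thus suffices to prove $\E_\nu g\le4c+6\tau\delta$ whenever
\begin{equation}\label{eq:dual}
\big(e^gG(\cdot,t)\big)_B\le e^{|B|}\qquad\text{for all }t\in\Omega\text{ and }B\subseteq[n].
\end{equation}

\emph{Step 2: four parallel steps.} Under $P$, draw $s^0\sim\nu$ and then $s^1,\ldots,s^4$ independently from $\kappa(\cdot|s^0)$. Under $Q$, do the same with $\gamma$ and $T$. Then $\KL(P\|Q)=\KL(\nu\|\gamma)+4c$. Put $u=\sqrt{\nu/\gamma}$ and
\begin{align*}
\Lambda(s^1,\ldots,s^4)&\coloneqq\exp\Big(-\frac\tau2\sum_{1\le j<l\le4}\rho(s^j,s^l)\Big),\\
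F&\coloneqq e^{g(s^1)/2}\,e^{g(s^2)/2}\,u(s^3)\,u(s^4)\,\Lambda(s^1,\ldots,s^4).
\end{align*}
Under $P$, every $s^j$ has law $\nu$. For $1\le j<l\le4$, the quantity $\E_P\rho(s^j,s^l)$ is twice the expected variance of $\psi(s^1)$ given $s^0$, so it is at most $2\delta$. Therefore
\[
\E_P\log F\ge\E_\nu g+\KL(\nu\|\gamma)-6\tau\delta.
\]
The Donsker--Varadhan inequality now gives $\E_\nu g\le4c+6\tau\delta+\log\E_QF$. It remains to show that $\E_QF\le1$.

\emph{Step 3: Gaussian factorization.} The span of $\psi(\Omega)$ is finite-dimensional. For $v$ in this span, put $\phi_v(s)=e^{-2\tau\|\psi(s)-v\|^2}$. Normalize Lebesgue measure so that $\int e^{-8\tau\|v\|^2}dv=1$. Completing the square gives
\[
\Lambda(s^1,\ldots,s^4)=\int\prod_{j=1}^4\phi_v(s^j)\,dv.
\]
Apply Lemma~\ref{lem:fourth} to the pair $(e^g\phi_v^2,\,u\phi_v)$ and integrate over $v$:
\begin{equation}\label{eq:sum}
\E_QF\le\sum_{B\subseteq A}\Big(\frac58\Big)^{|A\setminus B|}\Big(\frac18\Big)^{|B|}\,\E_\gamma\int(e^g\phi_v^2)_B\,\big((u\phi_v)^{=A}\big)^2dv.
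\end{equation}

\emph{Step 4: a matrix inequality.} Fix $A$, $B$ and $s\in\Omega$. There are coefficients that do not depend on $v$ such that
\[
(e^g\phi_v^2)_B(s)=\sum_zm_z\,\phi_v(z)^2,\qquad(u\phi_v)^{=A}(s)=\sum_t\beta_t\,\phi_v(t).
\]
Namely, $m_z=e^{g(z)}\gamma(z\,|\,z_B=s_B)\ge0$, and $\beta$ represents the linear functional $f\mapsto(uf)^{=A}(s)$. Let $\mathsf M$ be the diagonal matrix with entries $m_z$. Since
\[
\Lambda(z,z,t,t')=G(t,z)\,G(z,t')\,e^{-\tau\rho(t,t')/2},
\]
the integral in \eqref{eq:sum}, evaluated at $s$, equals
\begin{equation}\label{eq:form}
\sum_{t,t'}\beta_t\beta_{t'}\,(G\mathsf MG)(t,t')\,e^{-\tau\rho(t,t')/2}.
\end{equation}

The matrix $G\mathsf M$ has nonnegative entries, and by \eqref{eq:dual} its row sums are at most $e^{|B|}$. So its spectral radius is at most $e^{|B|}$. The Gaussian kernel matrix $G$ is positive semidefinite; let $G^{1/2}$ be its matrix square root. The symmetric matrix $G^{1/2}\mathsf MG^{1/2}$ has the same eigenvalues as $G\mathsf M$. It follows that
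\[
G\mathsf MG\preceq e^{|B|}G.
\]
By the Schur product theorem, this order is preserved under entrywise multiplication by the positive semidefinite matrix $(e^{-\tau\rho(t,t')/2})_{t,t'}$.

Write $e^{-3\tau\rho(t,t')/2}=\langle\Psi(t),\Psi(t')\rangle$ with unit vectors $\Psi(t)$. These vectors do not depend on $A$, $B$ or $s$. Then \eqref{eq:form} is at most
\[
e^{|B|}\Big\|\sum_t\beta_t\Psi(t)\Big\|^2=e^{|B|}\,\big\|(u\Psi)^{=A}(s)\big\|^2.
\]
Substitute this into \eqref{eq:sum} and sum over $B$. Since $5+e<8$,
\[
\E_QF\le\sum_A\Big(\frac{5+e}8\Big)^{|A|}\E_\gamma\big\|(u\Psi)^{=A}\big\|^2\le\E_\gamma u^2=1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{pr:main}

Write $M=\MDL(W)$, which we may assume finite. Note that $d(w,\hat w)=\|\sqrt{p_w}-\sqrt{p_{\hat w}}\|^2$ in $L^2(\mu\otimes\lambda)$, and that these square roots are unit vectors.

\subsubsection{Part i}

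\begin{proof}
\emph{Step 1: probing the model.} Let $m=\lfloor n/2\rfloor\ge n/3$, and split $[n]$ into sets $R_1,R_2$ of size at least $m$. For $b\in\{1,2\}$, let $V_b$ consist of the rows of $\fX$ in $R_b$ and the examples $X_i$ with $i\notin R_b$. Put $\Theta_b=(\Theta,\vc J_{R_b})$. Then $\Theta_b$ is independent of $V_b$, and together they determine $S$.

Draw fresh probes $\tilde X_1,\ldots,\tilde X_m$ from $\mu$, and let $\tilde U_1,\ldots,\tilde U_m$ be outputs of $W$ on them. We claim that
\begin{equation}\label{eq:probe}
I(\Theta_b;\tilde U^m\,|\,V_b,\tilde X^m)\le M.
\end{equation}
The joint law of these variables is unchanged if the probes are the ghost examples of $m$ rows outside $R_b$, with their outputs. By the chain rule, $M\ge I(\Theta_b;\fU\,|\,\fX,\vc J_{R_b^c})$. Under this conditioning, $\tilde U^m$ is a function of $\fU$. Moreover, the conditioning consists of $(V_b,\tilde X^m)$ and variables that are independent of all those in \eqref{eq:probe}. This proves the claim.

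By the chain rule, the left side of \eqref{eq:probe} equals $\sum_{t\le m}a_{b,t}$, where
\[
a_{b,t}\coloneqq I(\Theta_b;\tilde U_t\,|\,V_b,\tilde X^t,\tilde U^{t-1}).
\]
Choose $t$ with $a_{1,t}+a_{2,t}\le2M/m$, and define
\[
\Xi\coloneqq(\tilde X^{t-1},\tilde U^{t-1}),\qquad p\coloneqq\E[p_W|S,\Xi],\qquad\psi(S,\Xi)\coloneqq\sqrt p.
\]
Let $\bar p_b=\E[p\,|\,V_b,\Xi]$. Then $a_{b,t}=\E\,\KL\big(p(\cdot|\tilde X_t)\|\bar p_b(\cdot|\tilde X_t)\big)$. Using $H^2\le\KL$ and \eqref{eq:probe}, we get
\begin{equation}\label{eq:two}
\E\big\|\psi(S,\Xi)-\sqrt{\bar p_b}\big\|^2\le a_{b,t},\qquad I(\Theta_b;V_b,\Xi)\le M.
\end{equation}

\emph{Step 2: the resampling kernel.} Define a kernel $\kappa_b$ as follows. Given $(S,\Xi)$, draw ghost examples and positions for the rows in $R_b$, which produces $V_b$. Redraw $\Theta_b$ from its conditional law given $(V_b,\Xi)$. Return the dataset determined by $V_b$ and the new $\Theta_b$.

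The old and the new dataset are conditionally i.i.d.\ given $(V_b,\Xi)$. So $\kappa_b$ preserves the law of $(S,\Xi)$. By \eqref{eq:two}, it moves $\psi$ by at most $2a_{b,t}$ in mean square.

Let $T_b$ be the kernel obtained if $\Theta_b$ is instead redrawn from its prior. It redraws $\Theta$, and redraws each example in $R_b$ with probability $1/2$. Data processing and \eqref{eq:two} give
\[
\E\,\KL\big(\kappa_b(\cdot|S,\Xi)\|T_b(\cdot|S)\big)\le M.
\]
Apply $\kappa_1$ and then $\kappa_2$ to $S$, and call the result $S^\dagger$. The composition $T=T_1T_2$ redraws $\Theta$ and redraws every example with probability $1/2$. The pair $(S^\dagger,\Xi)$ has the law of $(S,\Xi)$. The chain rule, data processing and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ give
\begin{equation}\label{eq:kernel}
\E\,\KL\big(P_{S^\dagger|S,\Xi}\|T(\cdot|S)\big)\le2M,\qquad
\E\|\psi(S,\Xi)-\psi(S^\dagger,\Xi)\|^2\le4(a_{1,t}+a_{2,t})\le\frac{24M}n.
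\end{equation}

\emph{Step 3: reduction to finite spaces.} Take increasing sequences of finite partitions that generate the $\sigma$-fields of $\Theta$, of an example, and of $\Xi$. Brackets denote cells, taken coordinatewise for $S$. Null cells of each partition are discarded, and $o(1)$ refers to refining the partitions.

Let $q([S],[\Xi])=\E[p_W\,|\,[S],[\Xi]]$. On pairs of cells with probability zero, give $q$ any one of its other values. By martingale convergence, $\E\|q-p\|_{L^1(\mu\otimes\lambda)}\to0$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we have
\begin{equation}\label{eq:mart}
\E\,d\big(q([S],[\Xi]),p\big)=o(1),\quad\text{and similarly}\quad
\E\,d\big(\E[p_W|[S]],\E[p_W|S]\big)=o(1).
\end{equation}

The kernel $T$ induces on cells the kernel of Appendix~\ref{pr:core}, with $\gamma$ the law of $[S]$. By data processing, the first bound in \eqref{eq:kernel} holds for the quantized variables. By \eqref{eq:mart}, the second holds for $\sqrt q$ up to $o(1)$.

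For each value $\xi$ of $[\Xi]$, apply Proposition~\ref{prop:core} with
\[
\nu=P_{[S]\mid[\Xi]=\xi},\qquad\kappa=P_{[S^\dagger]\mid[S],[\Xi]=\xi},\qquad\psi=\sqrt{q(\cdot,\xi)},\qquad\tau=n.
\]
The average over $\xi$ of the right side of \eqref{eq:core} is at most $8M+144M+o(1)=152M+o(1)$.

\emph{Step 4: the compressed algorithm.} Given $S$, draw $\Xi^*$ from $P_{[\Xi]\mid[S]}$. Generate $(L,C)$ from $[S]$ by the rule just obtained for $\xi=\Xi^*$. Output the model $\hat W$ with density $q(L,\Xi^*)$. It takes finitely many values, each a mixture of the original models.

The triple $(\Xi^*,L,C)$ depends on $S$ only through $[S]$. Given this triple and $[S]$, the coordinates of $S$ are independent, each with its prior law restricted to its cell. Hence the residual information of $((\Xi^*,L),C)$ is the same in the original space as in the finite one. By convexity, replacing $(\Xi^*,L)$ by its function $\hat W$ does not increase it. Thus
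\begin{equation}\label{eq:final}
\E|C|+\Res(\hat W,C)+n\,\E\,d\big(q([S],\Xi^*),\hat W\big)\le152M+o(1).
\end{equation}
Finally, $\E[q([S],\Xi^*)\,|\,S]=\E[p_W|[S]]$. Joint convexity of $d$ and \eqref{eq:mart} give
\[
\bar d(W,\hat W)\le\E\,d\big(q([S],\Xi^*),\hat W\big)+o(1).
\]
A sufficiently fine partition proves part i.
\end{proof}

\subsubsection{Part ii}

\begin{proof}
If $W$ is deterministic, then $p=\E[p_W|S]=p_W$. By \eqref{eq:mart}, both $q([S],[\Xi])$ and $\E[p_W|[S]]$ converge to $p_W$, so their expected distance tends to zero. Since $([S],\Xi^*)$ has the law of $([S],[\Xi])$, it follows that $\E\,d(q([S],\Xi^*),W)=o(1)$. Write $D=n\,\E\,d(W,\hat W)$ and $K=\Comp(\hat W)$. For a fine partition, \eqref{eq:final} gives
\begin{equation}\label{eq:KD}
K+D\le152M+\epsilon.
\end{equation}

We turn to the training examples. Let $q_{ij}$ be the conditional density of $\fU_{ij}$ given $\fX$ and the first $i-1$ rows of $\fU$. For each $j$,
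\[
\E\,H^2\big(p_W(\cdot|\fX_{ij}),q_{ij}\big)\le I(\Theta,\vc J;\fU_{i1},\fU_{i2}\,|\,\fX,\fU^{i-1}).
\]
By the chain rule,
\begin{equation}\label{eq:seq}
\sum_{i,j}\E\,H^2\big(p_W(\cdot|\fX_{ij}),q_{ij}\big)\le2M.
\end{equation}
Put $b_{ij}=H^2(q_{ij},p_{\hat W}(\cdot|\fX_{ij}))\in[0,2]$. Let $B$ and $B'$ be the expected sums of $b_{ij}$ over the training positions and the ghost positions, respectively. The ghost set is independent of $(W,\hat W)$, so \eqref{eq:seq} gives $B'\le4M+2D$.

All the $b_{ij}$ are functions of $O=(\fX,\fU,\hat W)$. Given $(\Theta,\vc J,\fX)$, the variables $\fU$ and $\hat W$ are independent. Hence $I(\vc J;O)\le M+\CMI(\hat W)\le M+K$. Put $\eta_i=|2\mathbb P(J_i=1|O)-1|$. Pinsker's inequality and the independence of the $J_i$ give $\sum_i\E\eta_i^2\le2(M+K)$. Since $(b_{i1}-b_{i2})^2\le2(b_{i1}+b_{i2})$,
\begin{align*}
B-B'&\le\sum_i\E\big[\eta_i|b_{i1}-b_{i2}|\big]\le\sum_i\E\big[\tfrac32\eta_i^2+\tfrac16(b_{i1}-b_{i2})^2\big]\\
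&\le3(M+K)+\tfrac13(B+B').
\end{align*}
With \eqref{eq:KD}, this gives
\[
B\le2B'+\tfrac92(M+K)\le\tfrac{25}2M+\tfrac92(K+D)\le697M+\tfrac92\epsilon.
\]
Finally, use \eqref{eq:seq} and $(a+b)^2\le21a^2+\frac{21}{20}b^2$ to obtain
\[
n\,\E\,d_{\vc X}(W,\hat W)\le42M+\tfrac{21}{20}B\le800M+5\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:retrain}}\label{pr:retrain}

We use the Poisson functional representation \cite[Definition~1 and proof of Theorem~1]{leg18} in the following form. Suppose that $P$ has a bounded density with respect to $Q$, and that $Y_1,Y_2,\ldots$ are i.i.d.\ from $Q$. Then a randomized rule selects an index $N$ such that $Y_N\sim P$ and
\[
\E\log N\le\KL(P\|Q)+e^{-1}+\log2.
\]

\begin{proof}
\emph{Part i.} Generate $(\hat W,C)$ as in Appendix~\ref{pr:main}, independently of the codebook, so that
\[
\E|C|+\Res(\hat W,C)+n\,\E\,d(W,\hat W)\le152M+\tfrac12.
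\]
Given $(\hat W,C,\vc X_C)$, the parts $(\Theta^{(j)},\vc X^{(j)}_{C^c})$ of the codewords are i.i.d.\ from $Q=P_\Theta\otimes\mu^{\otimes C^c}$. Select $N$ for the target $P=P_{\Theta,\vc X_{C^c}|\hat W,C,\vc X_C}$. Its density is bounded because it is constant on finitely many cells. Thus $\E\log N\le\Res(\hat W,C)+e^{-1}+\log2$.

The datasets $S$ and $S^*$ are conditionally i.i.d.\ given $(\hat W,C,\vc X_C)$. So $\E\,d(\mathcal A(S),\mathcal A(S^*))$ is twice the expected conditional variance of $\sqrt{p_W}$, and is at most $2\,\E\,d(W,\hat W)$. Adding the bounds proves part i. If $\mathcal A(\theta,\cdot)$ is symmetric, use the first $n-|C|$ examples of each codeword in place of $\vc X^{(j)}_{C^c}$. The receiver then needs no positions.

\emph{Part ii.} Consider the vectors $(\E[\mathrm{cost}\,|\,\theta])_\theta$ of all schemes whose costs are finite. They form a convex set, since the codebook can include a shared random choice between schemes. Suppose that no vector has all its entries below $152k+3$. By separation, there is a law of $\Theta$ under which every scheme has average cost at least $152k+3$.

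For this law, $\MDL(W)\le k$. Part i gives a scheme of average cost at most $152k+2$. On values of $\theta$ with probability zero, we let it use $N=1$ and $C=\emptyset$, so that all its costs are finite. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:limits}}\label{pr:limits}

We use Fano's inequality in the following form. If a uniform $r$-bit string can be guessed from an observation with probability $\alpha$, their mutual information is at least $(\alpha r-1)\log2$.

\begin{proof}
\emph{Part i.} Let $X=(b,a)$, where $b$ is Bernoulli with mean $\beta=k/(2n)$ and $a$ is independent and uniform on $\mathbb F_2^r$. Put $w_\sigma(b,a)=b\langle\sigma,a\rangle$. The algorithm returns $w_\Sigma$, where $\Sigma=\sum_ia_i$. Only the entries with $b=1$ need to be described, so $\MDL(W)\le2n\beta\log2\le k$.

Let $\mathrm{err}(\hat w,\sigma)$ be the probability that $\hat w$ disagrees with $w_\sigma$ at a fresh example. For $\sigma\ne\sigma'$, we have $\mathrm{err}(\hat w,\sigma)+\mathrm{err}(\hat w,\sigma')\ge\beta/2$. The squared Hellinger distance from a point mass at $y$ to a law $q$ is $2-2\sqrt{q(y)}\ge1-q(y)$. Hence
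\[
\E\,\mathrm{err}(\hat W,\Sigma)\le\bar d(W,\hat W)\le\beta/8.
\]
By Markov's inequality, $\mathrm{err}(\hat W,\Sigma)<\beta/4$ with probability at least $1/2$. In that case $\hat W$ identifies $\Sigma$.

A different selection from $\fX$ has the same sum with probability at most $2^{n-r}$, by a union bound. For large $r$, we can therefore guess $\vc J$ from $(\hat W,\fX)$ with probability at least $1/2-1/n$. Fano's inequality finishes the proof.

\emph{Part ii.} Take $\beta=1$ and return $w_{a_1}$. Given $\fX$, the model is determined by $J_1$, so $\MDL(W)\le\log2$. As above, $\hat W$ identifies $a_1$ with probability at least $1/2$. Apply Fano's inequality to $a_1$.

\emph{Part iii.} Let $q$ be a prime. Here $o(1)$ refers to $q\to\infty$ with $n$ fixed. There is one problem for each polynomial $f$ over $\mathbb F_q$ of degree less than $3n+2$. Its input and label are
\[
X=\big(t_1,f(t_1),t_2,f(t_2),t_3\big),\qquad Y=f(t_3),
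\]
where the abscissas $t_1,t_2,t_3$ are independent and uniform.

A labeled training set $s$ gives $3n$ values of $f$. The model $w_s$ returns the given label on each training input. On any other input $(t_1,v_1,t_2,v_2,t_3)$, it interpolates through those $3n$ values and the points $(t_1,v_1),(t_2,v_2)$, and evaluates at $t_3$. If the interpolation abscissas collide, it returns $0$.

All $2n$ predictions are correct with probability $1-O(n^2/q)$. With probability $1-O(n^2/q)$, the unlabeled supersample also determines $f$, since $4n\ge3n+2$. Use the prior that puts mass $1-1/q$ on the labels so determined and spreads the rest uniformly. It gives $\MDL=O(n^3q^{-1}\log q)=o(1)$. The risk is also $o(1)$.

Now let $\hat W$ have expected risk at most $1/2$ on each problem, and draw $f$ uniformly. Below, we consider only training sets with $3n$ distinct abscissas, which have probability $1-o(1)$. Given such a set $s$, a test input is within $o(1)$ of uniform on $\mathbb F_q^5$ in total variation. Its label equals $w_s(X)$ with probability $1-o(1)$. Let $\mathrm{agr}(\hat w,s)$ be the probability that $\hat w$ agrees with $w_s$ on a uniform input. Then the expected agreement of $\hat W$ with its own training set is at least $1/2-o(1)$.

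Let $s,\tilde s$ have different sets of abscissas $A,\tilde A$, and put $\Pi_A(t)=\prod_{a\in A}(t-a)$. Outside collisions, $w_s$ is affine in $v_1$ with slope
\[
\frac{\Pi_A(t_3)\,(t_3-t_2)}{\Pi_A(t_1)\,(t_1-t_2)}.
\]
The polynomial $\Pi_A(t_3)\Pi_{\tilde A}(t_1)-\Pi_{\tilde A}(t_3)\Pi_A(t_1)$ is nonzero and has degree at most $6n$. So the slopes of $w_s$ and $w_{\tilde s}$ differ with probability $1-O(n/q)$. The two models thus agree with probability $O(n/q)$.

Given $\hat w$, list the abscissa sets of all $s$ with $\mathrm{agr}(\hat w,s)\ge1/(2n)$. For large $q$, the list has fewer than $4n$ members. Otherwise, inclusion--exclusion would give a union of agreement events with probability at least $2-o(1)$.

The list of $\hat W$ contains the true training abscissas with probability at least $1/2-1/(2n)-o(1)$. The list is independent of the ghost abscissas, so with probability $1-o(1)$ none of them lies in a listed set. Hence $\vc J$ can be guessed with probability at least $1/2-1/n$. This holds on average over $f$, and therefore for some $f$. Apply Fano's inequality to that problem.
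\end{proof}

\subsection{Proof of Theorem~\ref{th:frozen}}\label{pr:frozen}

\begin{proof}
Apply Theorem~\ref{th:main}.ii to $W_e$. Write $M=\MDL(W_e)$, $K=\Comp(\hat W)$, $D=n\,\E\,d(W_e,\hat W)$ and $D_{\rm tr}=n\,\E\,d_{\vc X}(W_e,\hat W)$.

For every decoder, changing the encoder changes the loss at an example by at most the Hellinger distance there. Thus
\begin{equation}\label{eq:lip}
|\Gamma(w,\vc x)-\Gamma(\hat w,\vc x)|\le\sqrt{d(w,\hat w)}+\sqrt{d_{\vc x}(w,\hat w)}.
\end{equation}

Fix $\hat w$ and $\fX$, and view $\Delta=\Gamma(\hat w,\vc X)-\Gamma(\hat w,\vc X')$ as a function of a uniform $\vc J$. It has mean zero, and flipping one $J_i$ changes it by at most $2/n$. The bounded-differences inequality gives $\log\E e^{a\Delta}\le a^2/(2n)$ for all real $a$. By the Donsker--Varadhan inequality and Lemma~\ref{lem:easy},
\[
\E\,\Gamma(\hat W,\vc X)\le\E\,\Gamma(\hat W,\vc X')+\sqrt{2K/n}.
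\]

Apply \eqref{eq:lip} to $\vc X$ and to $\vc X'$, and note that $n\,\E\,d_{\vc X'}(W_e,\hat W)=D$. We obtain
\[
\E\,\Gamma(W_e,\vc X)\le\E\,\Gamma(W_e,\vc X')+\frac{3\sqrt D+\sqrt{2K}+\sqrt{D_{\rm tr}}}{\sqrt n}.
\]
By the Cauchy--Schwarz inequality, $3\sqrt D+\sqrt{2K}\le\sqrt{11(K+D)}$. As $\epsilon\to0$, the numerator is at most $(\sqrt{11\cdot152}+\sqrt{800})\sqrt M\le70\sqrt M$. Since $\gen(\vc X,(W_e,W_d))\le\Gamma(W_e,\vc X)$, the proof is complete.
\end{proof}

\end{document}
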